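# THE DIMENSION OF THE SET OF COMPETITIVE PRICES AT ALMOST ALL ENDOWMENTS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

We ask how large the set of equilibrium prices can be when preferences are fixed and endowments are not specially chosen. There are $l\ge2$ goods and $m\ge2$ consumers. Consumer $i$ has a preference relation $\succsim_i$ on $\mathbb R^l_+$ and an endowment $\omega_i\in\mathbb R^l_+$. An *equilibrium* consists of non-negative prices, not all zero, and bundles $x_i$ such that each $x_i$ is a best bundle among those costing no more than $\omega_i$, and

$$\sum_i x_i=\sum_i\omega_i. \tag{1.1}$$

Let $P(\omega)$ be the set of equilibrium price vectors, normalized to sum to one. Debreu [3] proved that $P(\omega)$ is finite for almost every $\omega$ if demand is continuously differentiable and satisfies a boundary condition.

Arrow and Enthoven [1] showed that the theory of a single consumer can be based on quasi-concavity, with no requirement that the bordered Hessian be non-singular. The theory of determinacy has needed more. For a smooth utility function, differentiability of demand is exactly that requirement [4]. Rader [14] weakened the regularity asked of demand. Pascoa and Werlang [13] obtained local uniqueness at almost all endowments for concavifiable preferences whose bordered Hessian vanishes only on a null set. Blume and Zame [2] replaced smoothness by algebraic structure. Other finiteness theorems, such as [16], perturb the excess demand function itself.

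Without such hypotheses, little can be said at a particular endowment. Mas-Colell [9] proved that every non-empty compact set of positive normalized prices is the equilibrium set of some economy with continuous, monotone, strictly convex preferences. His theorem leaves open what can happen at *almost all* endowments.

We shall answer that question in terms of dimension. Let

$$D=\min\Big\{\frac{l-1}{2},\;m-1\Big\}. \tag{1.2}$$

In Part II we prove that, if preferences are complete, transitive and locally non-satiated, $P(\omega)$ has dimension at most $D$ for almost every $\omega$. Neither continuity nor convexity is assumed. Thus maximizing behavior alone removes at least half of the $l-1$ dimensions of the price simplex. In Part III we prove that, for every $l,m\ge2$, the value $D$ is attained on a non-null set of endowments. The consumers in that example have continuously differentiable, strictly quasi-concave utility functions, so they are of the kind studied in [1]. Part IV adds firms with arbitrary production sets, and Part V draws some consequences. The facts we need about a single consumer are proved in Part VI.

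The difficulty in the upper bound is that demand may be nearly vertical in some directions and nearly flat in others. These directions may change with the price, the income, the consumer and the scale of observation. A count that is valid for each consumer need not pass to the market, because the irregularities of different consumers may occur at the same prices. We overcome this by observing different consumers at different scales. For most choices of the scales, the price space splits locally into subspaces on each of which only one consumer matters.

The *upper box dimension* of a bounded set is the infimum of the numbers $s\ge0$ such that, for all small $\delta$, the set can be covered by $\delta^{-s}$ sets of diameter at most $\delta$. It is never less than the Hausdorff dimension. We use three standard facts.

* John's theorem: a convex body $K\subset\mathbb R^j$ satisfies $e_0+E\subset K\subset e_0+jE$, where $e_0+E$ is its largest inscribed ellipsoid and $E$ is centered at zero. For symmetric bodies the factor $j$ may be replaced by $\sqrt j$.
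* Fischer's inequality: the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks.
* The energy criterion [10, Ch. 8]: a compact set has Hausdorff dimension at least $s$ if it carries a non-zero finite measure $\mu$ with $\iint|a-b|^{-s}\,d\mu(a)\,d\mu(b)<\infty$.

The letters $c$ and $C$ denote positive constants, which may change from line to line.

## II. AN UPPER BOUND AT ALMOST ALL ENDOWMENTS

**Theorem 1:** *Let each consumer's preferences be complete, transitive and locally non-satiated. Then, for Lebesgue almost every $\omega\in\mathbb R^{lm}_+$, the upper box dimension of $P(\omega)$ is at most $\min\{(l-1)/2,\ m-1\}$.*

Put $d=l-1$. An *element* is a triple $z=(p,w,y)\in\mathbb R^d\times\mathbb R\times\mathbb R^d$. We call $p$ its price, and write

$$L_z(p')=w+y\cdot(p'-p),\qquad g(z,z')=w'-L_z(p'). \tag{2.1}$$

A set of elements is *ordered* if it has a complete and transitive relation $\preceq$ such that

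$$z\preceq z'\quad\text{implies}\quad g(z,z')\ge0. \tag{2.2}$$

As we shall see, (2.2) expresses cost minimization.

Let $\delta>0$ and let $q$ be a positive definite quadratic form on $\mathbb R^d$. A non-empty set of elements is a *$(\delta,q)$-cell* if any two of its members satisfy

$$q(p-p')\le1,\qquad |g(z,z')|\le\delta,\qquad |(y-y')\cdot h|\le\delta\sqrt{q(h)}\ \text{ for all }h. \tag{2.3}$$

The cell is *near* an affine subspace $V\subset\mathbb R^d$ if $q(p^*-p)\le1$ for some $p^*\in V$ and some price $p$ occurring in the cell. We write $q|V$ for the restriction of $q$ to the linear space parallel to $V$. Determinants are taken in orthonormal bases and equal one in dimension zero.

**Lemma 1:** *Let $0<\varepsilon<1$, and let $\rho>0$ be sufficiently small in terms of $d$ and $\varepsilon$. Every ordered $(\delta,q)$-cell can be partitioned into finitely many $(\rho\delta,q_a)$-cells $S_a$ such that*

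$$\rho^{-1}q\le q_a\le\rho^{-3}q, \tag{2.4}$$

*and such that, for every affine subspace $V$ of any dimension $j=0,\dots,d$,*

$$\sum_{S_a\text{ near }V}\left(\frac{\det(q_a|V)}{\det(q|V)}\right)^{1/2}\le\rho^{-1-j-\varepsilon}. \tag{2.5}$$

The proof is in Part VI. Taking $V=\mathbb R^d$ shows that there are at most $\rho^{-d-2}$ parts.

Given sets of elements $Z_1,\dots,Z_n$, a *configuration* is a choice of elements $z_i\in Z_i$ which all have the same price.

**Lemma 2:** *Let $Z_1,\dots,Z_n$ be bounded ordered sets, $n\ge2$, and let $\varepsilon>0$. There is a constant $C$ such that, for $0<\delta<1$, the configurations can be covered by $C\delta^{-n-d/2-\varepsilon}$ classes, any two members of a class satisfying*

$$|p-p'|\le\sqrt\delta,\qquad \Big|\sum_i y_i-\sum_i y_i'\Big|\le\sqrt\delta,\qquad |g(z_i,z_i')|\le\delta\quad(i=1,\dots,n). \tag{2.6}$$

*Proof:*¹ It is enough to take $\varepsilon<1$ and to obtain the bound with $(n+2)\varepsilon$ in place of $\varepsilon$. A change of units affects only the constant, so we may suppose that each $Z_i$ is a $(1,|\cdot|^2)$-cell. Fix $\rho$ small in terms of $n,d,\varepsilon$. It suffices to treat $\delta=\rho^N$.

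Apply Lemma 1 repeatedly to each $Z_i$ separately. This gives $n$ trees of partitions. A cell at level $s$ is a $(\rho^s,q)$-cell with $q\ge\rho^{-s}|\cdot|^2$.

Let $M$ be a large integer, to be fixed below, and call $\tau\in\{1,\dots,M\}^n$ a *shift*. For a given shift, the *node* of a configuration at time $s\ge0$ is the $n$-tuple whose $i$th entry is the cell of level $s+\tau_i$ containing $z_i$. Each node at time $s+1$ has a unique parent at time $s$. If the cells of a node have forms $q_1,\dots,q_n$, put $Q=\sum q_i$ and give the node the weight $(\det Q)^{1/2}$.

Put $\kappa=\rho^4$. Call a node *split* if, for every $i$, no eigenvalue of $q_i$ relative to $Q-q_i$ lies in $[\kappa,1/\kappa]$.

(a) *For each configuration there is a shift for which at most $9ndN/M$ of its nodes at times $0,\dots,N-1$ are not split.*

Fix the configuration, a time $s$, an index $i$, and all $\tau_k$ with $k\ne i$. Then $Q-q_i$ is fixed. By (2.4) and the minimax principle, raising $\tau_i$ by one multiplies each of the $d$ relative eigenvalues, taken in increasing order, by at least $1/\rho$. Each therefore lies in $[\rho^4,\rho^{-4}]$ for at most nine values of $\tau_i$. Hence the node at time $s$ fails to be split for at most a fraction $9nd/M$ of all shifts. Summing over $s$ and averaging over shifts proves (a).

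(b) *The children of a split node have total weight at most $2^d\rho^{-n-d-n\varepsilon}$ times its weight.*

Ratios of weights, and the ratios in (2.5), do not depend on coordinates. Choose coordinates in which $Q$ is the identity. Every eigenvalue of $q_i$ is then less than $\kappa$ or greater than $1-\kappa$. Let $V_i$ be spanned by the eigenvectors of the second kind, and let $j_i=\dim V_i$. Since $|\operatorname{tr}q_i-j_i|\le d\kappa$ and the traces sum to $d$, we have $\sum j_i=d$. Also

$$\sum_{k\ne i}q_k(v)\le\kappa|v|^2\qquad(v\in V_i). \tag{2.7}$$

In particular, the projection of a unit vector of $V_i$ on another $V_k$ has squared length at most $\kappa/(1-\kappa)$. For small $\rho$, orthonormal bases of the $V_i$ therefore combine into a basis of $\mathbb R^d$ whose Gram matrix has all its eigenvalues in $[\frac12,2]$.

Let $p^0$ be the price of a fixed configuration belonging to the node. Consider a child, with forms $q_i'$ and sum $Q'$, and let $p$ be the price of a configuration belonging to it. By (2.3), $|p-p^0|^2\le n$. So $p-p^0=\sum v_k$ with $v_k\in V_k$ and $\sum|v_k|^2\le2n$. From (2.4) and (2.7),

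$$q_i'(p-p^0-v_i)\le\rho^{-3}q_i\Big(\sum_{k\ne i}v_k\Big)\le2n^2\rho\le1.$$

Thus the $i$th cell of every child is near the fixed subspace $p^0+V_i$.

On $V_i$, (2.4) and (2.7) also give $Q'\le q_i'+\rho|\cdot|^2\le2q_i'$. Fischer's inequality, applied in the combined basis, yields

$$\det Q'\le2^d\prod_i\det(Q'|V_i)\le4^d\prod_i\det(q_i'|V_i).$$

The total weight of the children is therefore at most $2^d$ times a product of $n$ sums. Since $\det(q_i|V_i)\le1$, (2.5) bounds the $i$th sum by $\rho^{-1-j_i-\varepsilon}$. This proves (b).

(c) *The count.*

Any node has at most $\rho^{-n(d+2)}$ children, each with at most $\rho^{-3d/2}$ times its weight. Their total weight is thus at most $\rho^{-\Lambda}$ times its own, where $\Lambda=n(d+2)+2d$. For a node at time $N$, let $b$ be the number of its ancestors at times $0,\dots,N-1$ that are not split. Induction on $N$ gives, for each shift,

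$$\sum_{\text{nodes at time }N}\rho^{\Lambda b}(\det Q)^{1/2}\le C\big(2^d\rho^{-n-d-n\varepsilon}\big)^N,$$

where $C$ depends on $\rho$ and $M$ but not on $N$.

We may assume $2^d\le\rho^{-\varepsilon}$. Fix $M\ge9nd\Lambda/\varepsilon$. For each of the $M^n$ shifts, retain the nodes at time $N$ with $b\le9ndN/M$. By (a), the retained nodes cover all configurations, and

$$\sum_{\text{retained nodes}}(\det Q)^{1/2}\le C\delta^{-n-d-(n+2)\varepsilon}. \tag{2.8}$$

Within a retained node, the first and third conditions of (2.6) already hold. By (2.3), $\sum y_i$ lies in an ellipsoid with semi-axes $n\delta\sqrt\lambda$, where $\lambda$ runs through the eigenvalues of $Q$. Every $\lambda$ is at least $1/\delta$, so every semi-axis is at least $\sqrt\delta$. The ellipsoid can therefore be covered by $C\delta^{d/2}(\det Q)^{1/2}$ sets of diameter $\sqrt\delta$. Subdivide the nodes accordingly and use (2.8). ∎

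*Proof of Theorem 1:* It suffices to consider $\omega$ in a bounded box, and those equilibria in which a specified good, say the last, has the highest price. Take that good as numéraire. Prices are then $(p,1)$ with $p\in[0,1]^d$, and the passage back to the simplex is Lipschitzian. Write a bundle as $x=(\bar x,x_l)$. By (1.1), all equilibrium bundles lie in a fixed bounded set.

By local non-satiation, an equilibrium bundle $x_i$ costs exactly as much as $\omega_i$, and no bundle at least as good costs less. Let $Z_i$ consist of the elements

$$z=\big(p,\ -(p,1)\cdot x,\ -\bar x\big),$$

where $p\in[0,1]^d$, $x$ lies in that bounded set, and $x$ is cheapest at $(p,1)$ among the bundles that consumer $i$ finds at least as good as $x$. The element determines $x$, and

$$g(z,z')=(p',1)\cdot(x-x'). \tag{2.9}$$

This is non-negative if $x\succsim_i x'$. So $Z_i$ is ordered, and every equilibrium gives a configuration.

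Apply Lemma 2 with $n=m$. In a given class, fix a member, with price $p^0$ and bundles $x_i^0$. Suppose that $\omega$ has an equilibrium in this class, with price $p$. Market clearing and (2.6) give

$$\Big|\sum_i(\bar x_i^0-\bar\omega_i)\Big|\le\sqrt\delta. \tag{2.10}$$

The budget equations, with (2.6) and (2.9), give

$$\omega_{il}=\big[x^0_{il}+p^0\cdot(\bar x_i^0-\bar\omega_i)\big]+(p-p^0)\cdot(\bar x_i^0-\bar\omega_i)+O(\delta). \tag{2.11}$$

Condition (2.10) confines $(\bar\omega_1,\dots,\bar\omega_m)$ to a set of measure $O(\delta^{d/2})$. Once these vectors are given, the bracket in (2.11) is fixed. The next term is $O(\sqrt\delta)$, and by (2.10) its sum over $i$ is $O(\delta)$. So each $\omega_{il}$ lies in an interval of length $O(\sqrt\delta)$, and their sum lies in an interval of length $O(\delta)$.

The endowments having an equilibrium in the class thus lie in a Borel set of measure $O(\delta^{d/2+(m+1)/2})$. The sum of these measures over all classes is $O(\delta^{-(m-1)/2-\varepsilon})$. Hence the endowments belonging to more than $\delta^{-(m-1)/2-2\varepsilon}$ of these sets have measure $O(\delta^\varepsilon)$.

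Take $\delta=2^{-N}$ and apply the Borel–Cantelli lemma. For almost every $\omega$ and all large $N$, the equilibrium prices are covered by $\delta^{-(m-1)/2-2\varepsilon}$ sets of diameter $\sqrt\delta$. Their upper box dimension is at most $m-1+4\varepsilon$.

For the other bound, divide each class into $O(\delta^{-d/2})$ subclasses in which prices differ by at most $\delta$, and choose the reference member within the subclass. Now (2.11) confines every $\omega_{il}$ to an interval of length $O(\delta)$. Each subclass accounts for measure $O(\delta^{d/2+m})$, and the sum over all subclasses is $O(\delta^{-d/2-\varepsilon})$. The same argument, this time with sets of diameter $\delta$, bounds the dimension by $d/2+2\varepsilon$.

Letting $\varepsilon$ tend to zero through a sequence completes the proof. ∎

---

1. Iterating an estimate between neighboring scales, at a constant cost per step, is the method of Guth [6]. Averaging over shifts to remove ties is similar to the isolation lemma of Mulmuley, Vazirani and Vazirani [12].

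## III. ATTAINMENT OF THE BOUND

**Theorem 2:** *For every $l\ge2$ and $m\ge2$ there are $m$ continuously differentiable, strictly quasi-concave utility functions on $\mathbb R^l_+$, with positive partial derivatives, such that the endowments for which $P(\omega)$ has Hausdorff dimension $\min\{(l-1)/2,\ m-1\}$ do not form a null set.*

*Proof:*² Put $k=\min\{d,m-1\}$, so that $D=\min\{d/2,k\}$. In this Part a bundle is written $(x,t)$, where $x\in\mathbb R^d_+$ and $t$ is the amount of the numéraire.

(a) *The utility functions.*

Let $\phi(x)=\sum_j\phi_0(x_j)$, where $\phi_0$ is smooth, $\phi_0'>0$, $\phi_0''<0$, and $\phi_0'(a)=4-a$ for $0\le a\le3$. Let $\chi$ be smooth, with compact support in $(0,3)^d$, and equal to one on $[\frac12,\frac32]^d$. Let $\psi$ be smooth, with compact support in $(-1,1)$, and equal to one on $[-\frac12,\frac12]$.

Take $\sigma>0$ small and an integer $\nu_0$ with $2^{-\nu_0}\le\sigma$. For $i\le k$ define

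$$H_i(x,v)=\sigma\chi(x)\sum_{\nu\ge\nu_0}\frac{4^{-\nu}}{\nu^2}\sum_{b\in\mathbb Z}\psi(4^\nu v-b)\sum_{j=1}^d\big[\xi_{i\nu bj}\cos(2^\nu x_j)+\xi'_{i\nu bj}\sin(2^\nu x_j)\big]. \tag{3.1}$$

The coefficients are independent and uniformly distributed on $[-1,1]$. For $i>k$ put $H_i=0$.

Whatever the coefficients, the series for $H_i$, $\partial_vH_i$, $\nabla_xH_i$ and $\nabla_x^2H_i$ converge uniformly and are $O(\sigma)$. Here and below, the constants implied by $O(\cdot)$ do not depend on $\sigma$. Define $U_i(x,t)$ as the unique solution $v$ of

$$v=t+\phi(x)+H_i(x,v). \tag{3.2}$$

For small $\sigma$, $U_i$ is continuously differentiable with positive partial derivatives. The inequality $U_i\ge v$ is equivalent to $t+\phi(x)+H_i(x,v)\ge v$, and likewise for strict inequality. Since $\phi+H_i(\cdot,v)$ is strictly concave, $U_i$ is strictly quasi-concave.

(b) *A family of equilibria.*

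Let $\mathbf 1=(1,\dots,1)\in\mathbb R^d$ and let $e_i$ be the unit vectors. Fix non-numéraire endowments $\bar\omega_i$ within $\sigma$ of the following values: $\mathbf 1+\frac12e_i$ for $i\le k$; $\mathbf 1-\frac12\sum_{i\le k}e_i$ for consumer $m$; and $\mathbf 1$ for any others. Put $r=\sum\bar\omega_i$.

Let $v=(v_1,\dots,v_k)$ range over $I=[v_0,v_0+1]^k$, with $v_0$ large. Write $G_i=\nabla_xH_i(x_i,v_i)$ for $i\le k$, and $G_i=0$ otherwise. By the contraction principle, the equations

$$x_i=\frac rm+G_i-\frac1m\sum_aG_a,\qquad p=4\cdot\mathbf 1-\frac rm+\frac1m\sum_aG_a \tag{3.3}$$

have a unique solution. It is continuous in $v$, $\bar\omega$ and the coefficients, and satisfies

$$x_i=\mathbf 1+O(\sigma),\qquad p>0,\qquad\sum x_i=r,\qquad\nabla\phi(x_i)+G_i=p.$$

For $i\le k$ put $t_i=v_i-\phi(x_i)-H_i(x_i,v_i)$ and

$$\theta_i(v)=t_i+p\cdot(x_i-\bar\omega_i)=\min_{x\ge0}\big[v_i-\phi(x)-H_i(x,v_i)+p\cdot(x-\bar\omega_i)\big]. \tag{3.4}$$

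Both are positive when $v_0$ is large.

Give consumer $i\le k$ the numéraire endowment $\theta_i(v)$, and each other consumer any numéraire endowment greater than $v_0$. Then $(p(v),1)$ is an equilibrium price vector. Indeed, each consumer can buy $x_i$ and keep a positive amount of the numéraire. The resulting bundle is the unique cheapest one giving at least its own utility, so it is best in the budget set. The first $d$ markets clear by (3.3), and the last clears by the budget equations.

Suppose $\theta(v)=\theta(v')$. If $v_i'<v_i$, inserting $x_i(v)$ in the minimum (3.4) for $v'$ gives

$$0\le-\tfrac12(v_i-v_i')+C|p(v)-p(v')|.$$

The case $v_i'>v_i$ is symmetric, so $|v-v'|\le C|p(v)-p(v')|$. Let $\hat p$ denote the last $d-k$ coordinates of $p$. It follows that

$$\Gamma(\theta^0)=\{(v,\hat p(v)):v\in I,\ \theta(v)=\theta^0\} \tag{3.5}$$

is a Lipschitzian image of a subset of $P(\omega)$, for each of the endowments just described with $\theta=\theta^0$. We shall bound its dimension from below.

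(c) *The distribution of increments.*

Let $\Psi(v)=(\theta(v),\hat p(v))\in\mathbb R^d$. Fix $v\ne v'$, and choose $i$ so that $h=|v_i-v_i'|$ is largest. Let $\nu\ge\nu_0$ be the least integer with $2\cdot4^{-\nu}\le h$, and choose $b$ with $|4^\nu v_i-b|\le\frac12$. Then $\psi(4^\nu v_i-b)=1$ and $\psi(4^\nu v_i'-b)=0$.

Let $\xi\in[-1,1]^{2d}$ be the block of coefficients with indices $(i,\nu,b)$, and hold all others fixed. Then $\Psi(v')$ does not depend on $\xi$. Put $\alpha=\sigma\nu^{-2}2^{-\nu}$. With a constant depending on $\sigma$ and $\nu_0$,

$$\alpha\ge c\,h^{1/2}\big(\log(2/h)\big)^{-2}. \tag{3.6}$$

The partial derivative of $G_i$ with respect to $\xi$ is $\alpha T(x_i)$. Here $T(x)$ is the $d\times2d$ matrix whose $j$th row has the entries $-\sin(2^\nu x_j)$ and $\cos(2^\nu x_j)$ in the two columns belonging to $j$, and zeros elsewhere. Its rows are orthonormal.

Implicit differentiation of (3.3) gives

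$$\partial_\xi x_a=O(\alpha),\qquad \partial_\xi p=\frac\alpha m\big(T(x_i)+O(\sigma)\big).$$

As $\xi$ ranges over its cube, $2^\nu x_i$ therefore changes by $O(\sigma)$. So $T(x_i)=T_0+O(\sigma)$, where $T_0$ is the value at $\xi=0$.

In differentiating (3.4) the terms in $\partial_\xi x_a$ cancel, leaving

$$\partial_\xi\theta_a=(x_a-\bar\omega_a)\cdot\partial_\xi p+O(\alpha2^{-\nu}).$$

Since $x_a-\bar\omega_a=-\frac12e_a+O(\sigma)$ for $a\le k$, and $2^{-\nu}\le\sigma$, we obtain

$$\partial_\xi\Psi(v)=\frac\alpha m\big(JT_0+O(\sigma)\big), \tag{3.7}$$

where $J$ is diagonal, with $k$ entries $-\frac12$ and $d-k$ entries $1$.

Cut the cube into sections parallel to the row space of $T_0$. The sections are convex, so for small $\sigma$, (3.7) shows that on each of them $\xi\mapsto\Psi(v)$ multiplies distances by at least $c\alpha$. Fix such a $\sigma$. By Fubini's theorem, the conditional distribution of $\Psi(v)-\Psi(v')$ has density at most $C\alpha^{-d}$. By (3.7), it is also supported in a ball of radius $C\alpha$.

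(d) *The energy estimate.*

Let $0<s<D$ and put $\mathcal K(v,v')=(|v-v'|+|\hat p(v)-\hat p(v')|)^{-s}$. If $d=k$, let $\beta=0$. Otherwise choose

$$\max\{0,2s-k\}<\beta<\min\{s,d-k\},$$

which is possible because $s<k$ and $2s<d$. In both cases $\beta>2s-k$.

We have $\mathcal K\le h^{\beta-s}|\hat p(v)-\hat p(v')|^{-\beta}$, the last factor being absent when $d=k$. The integral of $|a|^{-\beta}$ over any ball of radius $C\alpha$ in $\mathbb R^{d-k}$ is at most $C\alpha^{d-k-\beta}$. Hence, by (c), for every $\eta>0$,

$$\mathbb E\Big[\eta^{-k}\,1_{\{|\theta(v)-\theta(v')|\le\eta\}}\,\mathcal K(v,v')\Big]\le C\alpha^{-k-\beta}h^{\beta-s}.$$

By (3.6), the right side is at most $h^{-(k/2+s-\beta/2)}$ times a constant and a power of $\log(2/h)$. Since $k/2+s-\beta/2<k$, it is integrable over $I\times I$. Thus

$$\mathcal E_\eta=\eta^{-k}\iint_{|\theta(v)-\theta(v')|\le\eta}\mathcal K(v,v')\,dv\,dv'$$

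has expectation bounded uniformly in $\eta$ and $\bar\omega$. By Fatou's lemma and Fubini's theorem, we can fix the coefficients so that $\liminf_N\mathcal E_{1/N}<\infty$ for almost every admissible $\bar\omega$ and every rational $s\in(0,D)$.

(e) *Passage to a single endowment.*

Fix such $\bar\omega$ and $s$, and a sequence $\eta\to0$ along which $\mathcal E_\eta$ is bounded. For $\theta^0\in\mathbb R^k$, let $\mu_{\theta^0,\eta}$ be $\eta^{-k}$ times Lebesgue measure on $\{v\in I:|\theta(v)-\theta^0|\le\eta/2\}$. Then

$$\int\Big(\iint\mathcal K\,d\mu_{\theta^0,\eta}\,d\mu_{\theta^0,\eta}\Big)d\theta^0\le C\mathcal E_\eta. \tag{3.8}$$

Since $\mathcal K$ is bounded away from zero, the masses of these measures are bounded in $L^2(d\theta^0)$. The image of Lebesgue measure on $I$ under $\theta$ therefore has a density. By Lebesgue's differentiation theorem, the masses converge almost everywhere to a positive multiple of that density. The density is positive on a set of positive measure, which does not depend on $s$.

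For almost every $\theta^0$ in that set, (3.8) and Fatou's lemma give a subsequence along which the inner integral in (3.8) is bounded. A weak limit point is a non-zero measure on $\theta^{-1}(\theta^0)$. Its $\mathcal K$-energy is finite, by lower semicontinuity. By the energy criterion, $\Gamma(\theta^0)$ has Hausdorff dimension at least $s$.

Let $s$ increase to $D$ through the rationals. By (b) and Fubini's theorem, the endowments at which $P(\omega)$ has Hausdorff dimension at least $D$ do not form a null set. By Theorem 1, the dimension is exactly $D$ at almost all of them. ∎

---

2. The use of random trigonometric series with the energy criterion follows work on Weierstrass functions; see Hunt [8]. Step (e) is the slicing argument of Marstrand and Mattila [10, Ch. 10].

## IV. EXTENSIONS OF THE UPPER BOUND

(1) *Production.*

Add finitely many firms, with arbitrary production sets $Y_f\subset\mathbb R^l$. Consumer $i$ receives a fixed share $s_{if}$ of the profit of firm $f$, with $\sum_is_{if}=1$. In equilibrium each firm chooses a profit-maximizing plan $b_f\in Y_f$, and $\sum x_i=\sum\omega_i+\sum b_f$. Free disposal is covered by including a firm with $Y_f=-\mathbb R^l_+$.

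**Theorem 3:** *In this economy, with preferences as in Theorem 1, the Hausdorff dimension of $P(\omega)$ is at most $\min\{(l-1)/2,\ m-1\}$ for almost every $\omega$, whatever the number of firms.*

*Proof:* The Hausdorff dimension of a countable union is the supremum of the dimensions of its members. We may therefore restrict bundles and plans to a bounded set. Choose the numéraire as before. To firm $f$ attach the elements

$$z=\big(p,\ (p,1)\cdot b+\lambda,\ \bar b\big),$$

where $b$ is a plan in the bounded set which maximizes profit at $(p,1)$, and $\lambda\in[0,1]$ is an auxiliary number. Then

$$g(z,z')=(\lambda'-\lambda)+(p',1)\cdot(b'-b), \tag{4.1}$$

and the last term is non-negative. So these elements are ordered by $\lambda$.

Apply Lemma 2, with $n$ the number of consumers and firms together. Every equilibrium gives a configuration for every choice of the numbers $\lambda_f$. Within a class, (4.1), used in both directions, shows that $\lambda_f$ varies by at most $\delta$ and that the profit of firm $f$ is $(p,1)\cdot b_f^0+O(\delta)$. Hence (2.10) and (2.11) hold with $x_i^0-\sum_fs_{if}b_f^0$ in place of $x_i^0$.

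Now measure sets of pairs $(\omega,\lambda)$. Each measure in the proof of Theorem 1 gains a factor $O(\delta^{n-m})$, which cancels the increase in the number of classes. The bound holds for almost every $(\omega,\lambda)$. Since $P(\omega)$ does not depend on $\lambda$, it holds for almost every $\omega$. ∎

(2) *Varying Fewer Endowments.*

Fix a numéraire, and fix arbitrarily the non-numéraire endowments of all consumers but one. The estimates drawn from (2.10) and (2.11) use only the remaining $l-1+m$ coordinates of $\omega$, and they hold for $p$ in any bounded set. So, under the hypotheses of Theorem 1 and for almost every value of those coordinates, the equilibrium prices at which the numéraire is not free have Hausdorff dimension at most $D$.

## V. ECONOMIC APPLICATIONS

(1) *Which Equilibrium Sets Can Persist.*

Theorem 1 limits the sets in Mas-Colell's theorem that can survive a random change of endowments. Let preferences satisfy its hypotheses. Outside a null set of endowments, the following hold.

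* With two goods, $P(\omega)$ contains no scaled copy of the middle-thirds Cantor set, whose dimension exceeds $\frac12$.
* With four or more goods, it contains no piece of a hypersurface of the price simplex.
* With two consumers, it contains no two-dimensional surface, however many goods there are.

By Theorem 2, adding strict quasi-concavity, monotonicity and continuous marginal utilities to the hypotheses does not lower the bound $D$.

(2) *Real Incomes.*

Normalize prices to sum to one. Say that two equilibria are *$\delta$-equivalent* if, in either of them, every consumer could buy the bundle he receives in the other with an extra income of $\delta$. Let $k=\min\{l,m\}-1$. Under the hypotheses of Theorem 1, for almost every $\omega$, every $\varepsilon>0$ and all small $\delta$, the equilibria fall into at most $\delta^{-k/2-\varepsilon}$ groups of mutually $\delta$-equivalent ones.

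To see this, note that by (2.9) the equilibria in one class of Lemma 2 are $\delta$-equivalent. If $k=m-1$, the required count was made in Part II. If $k=d<m-1$, the terms $(p-p^0)\cdot(\bar x_i^0-\bar\omega_i)$ in (2.11) form a vector of length $O(\sqrt\delta)$. For given $\bar\omega$ it lies in a fixed subspace of $\mathbb R^m$ of dimension at most $k$. The numéraire endowments are then confined to a set of measure $O(\delta^{m-k/2})$, and the same argument applies.

## VI. PROPERTIES OF A SINGLE CONSUMER'S DEMAND

It remains to prove Lemma 1.³ Put $\varepsilon_1=\varepsilon/(d+2)$. All constants in this Part depend only on $d$ and $\varepsilon$.

Let $S$ be the given cell and fix $z_0\in S$. Replace each element $(p,w,y)$ by

$$\big(p-p_0,\ (w-L_{z_0}(p))/\delta,\ (y-y_0)/\delta\big).$$

This divides $g$ by $\delta$. Then make a linear change of $p$, with the dual change of $y$, that turns $q$ into $|\cdot|^2$. We may thus assume that $\delta=1$, $q=|\cdot|^2$, and $|p|,|w|,|y|\le1$ on $S$.

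(a) *A chain of convex functions.*

For $z=(p,w,y)\in S$ put $f_z=\sup\{L_{z'}:z'\preceq z\}$. This function is convex with Lipschitz constant at most one. It satisfies $f_z\ge L_z$ and, by (2.2), $f_z(p)=w$. Any two of the $f_z$ are comparable in the pointwise order. They play the part of expenditure functions, with the sign reversed.

Extend them to a maximal totally ordered family $\mathcal F$ of convex functions on $\mathbb R^d$ with Lipschitz constant at most one. Every point $(p,w)$ lies on the graph of a member of $\mathcal F$. Otherwise, take the supremum of the members passing below the point and the infimum of those passing above. Both are convex, since $\mathcal F$ is totally ordered. A convex combination of the two passes through the point and could be added to $\mathcal F$. If one of the two collections is empty, a vertical translate of the other function serves instead.

For $u=(p,w)\in\mathbb R^{d+1}$ and $0<\Delta\le1$, let

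$$F_{u,\Delta}=\sup\{f\in\mathcal F:f(p)<w+\Delta\}.$$

This function is comparable with every member of $\mathcal F$, so it belongs to $\mathcal F$. Its value at $p$ is $w+\Delta$. With $B$ the closed unit ball, define

$$Y(u,\Delta)=\{y:\ w+y\cdot h\le F_{u,\Delta}(p+h)\text{ for all }h\},\qquad K(u,\Delta)=Y(u,\Delta)+\sqrt\Delta\,B. \tag{6.1}$$

The set $Y(u,\Delta)$ is compact and convex, lies in $B$, and increases with $\Delta$. If $z=(p,w,y)\in S$, then $y\in Y(u,\Delta)$, because $L_z\le f_z\le F_{u,\Delta}$.

Since $Y(u,\Delta)$ is the $\Delta$-subdifferential of $F_{u,\Delta}$ at $p$, we have the standard formula [15, §23]

$$\max_{y\in Y(u,\Delta)}y\cdot h=\inf_{s>0}\frac{F_{u,\Delta}(p+sh)-w}{s}. \tag{6.2}$$

The value of $F_{u,\Delta}$ at a fixed point is lower semicontinuous in $u$. So, by (6.2), $K(u,\Delta)$ and the John ellipsoids of its projections are Borel functions of $u$.

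Let $W_{u,\Delta}(h)=\max_{y,y'\in K(u,\Delta)}(y-y')\cdot h$ be the width of $K(u,\Delta)$. Define a norm on $\mathbb R^{d+1}$ by

$$\|(h,t)\|_{u,\Delta}=\max_{y\in K(u,\Delta)}|t-y\cdot h|.$$

It increases with $\Delta$, and $c\sqrt\Delta\,|\cdot|\le\|\cdot\|_{u,\Delta}\le C|\cdot|$. For any $y\in K(u,\Delta)$,

$$W_{u,\Delta}(h)=2\min_t\|(h,t)\|_{u,\Delta},\qquad \|(h,t)\|_{u,\Delta}\le|t-y\cdot h|+W_{u,\Delta}(h). \tag{6.3}$$

(b) *Comparison of nearby points.*

We claim that

$$\|u'-u\|_{u,\Delta}\le\Delta/4\quad\text{implies}\quad\|\cdot\|_{u',\Delta/2}\le11\,\|\cdot\|_{u,\Delta}. \tag{6.4}$$

Write $f=F_{u,\Delta}$ and $W=W_{u,\Delta}$. Let $y_0$ be a subgradient of $f$ at $p$, so that $y_0\in Y(u,\Delta)$. First,

$$W(h)\le\Delta\quad\text{implies}\quad f(p+h)\le w+2\Delta+y_0\cdot h. \tag{6.5}$$

To check this for $h\ne0$, put $\varphi(s)=f(p+sh)-f(p)-sy_0\cdot h\ge0$. The width of $Y(u,\Delta)$ in the direction $h$ is strictly less than $\Delta$. So (6.2) gives an $s>0$ with $\varphi(s)+\Delta<s\Delta$. Then $s>1$, and convexity gives $\varphi(1)\le\varphi(s)/s<\Delta$, which is (6.5).

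Now let $u'=(p',w')$ satisfy the hypothesis of (6.4). Then $|w'-w-y_0\cdot(p'-p)|\le\Delta/4$ and $W(p'-p)\le\Delta/2$. The subgradient inequality gives $f(p')\ge w'+3\Delta/4$. Since $\mathcal F$ is totally ordered, $F_{u',\Delta/2}\le f$.

If $y'\in Y(u',\Delta/2)$ and $W(h)\le\Delta/2$, it follows from (6.5) that

$$w'+y'\cdot h\le f(p'+h)\le w+2\Delta+y_0\cdot(p'-p+h).$$

Thus $(y'-y_0)\cdot h\le9\Delta/4$. By homogeneity, $|(y'-y_0)\cdot h|\le\frac92W(h)$ for all $h$. Since $W(h)\ge2\sqrt\Delta|h|$, the bound $5W(h)$ holds for all $y'\in K(u',\Delta/2)$. Together with $W(h)\le2\|(h,t)\|_{u,\Delta}$, this proves (6.4).

(c) *An integral inequality.*

Let $V$ be an affine subspace of dimension $j$, and let $\pi$ be the orthogonal projection on the parallel linear space. Let $X$ be the part of $V\times\mathbb R$ on which $|p|,|w|\le2$. We claim that, for $\Delta\le\frac12$,

$$\int_X\big(\operatorname{vol}_j\pi K(u,\Delta)\big)^2\,du\le C\Delta^j\log(1/\Delta). \tag{6.6}$$

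For $j=0$ the integrand is one and the claim is clear. Let $j\ge1$, and identify $V$ with $\mathbb R^j$, taking as origin its point nearest to zero. Let $e_0(u)+E(u)$ be the John ellipsoid of $\pi K(u,\Delta)$. Its volume lies between $c\Delta^{j/2}$ and $C$. Put $R(u)=p+e_0(u)+\frac12E(u)$. The left side of (6.6) is at most

$$C\int_X\int_{R(u)}\operatorname{vol}E(u)\,d\zeta\,du. \tag{6.7}$$

In place of $w$, use the variable $t=w+\frac12|p-\zeta|^2$. Both $\zeta$ and $t$ range over bounded sets. Fix them, so that $u$ is determined by $p$, and consider those $u\in X$ with $\zeta\in R(u)$.

For any $e\in\frac12E(u)$ we can write $\zeta+e-p=y+b$, with $y\in\pi Y(u,\Delta)$ and $|b|\le\sqrt\Delta$. So, for all $h\in\mathbb R^j$,

$$F_{u,\Delta}(p+h)+\tfrac12|p+h-\zeta|^2\ \ge\ t+(e-b)\cdot h+\tfrac12|h|^2\ \ge\ t+e\cdot h-\tfrac12\Delta. \tag{6.8}$$

Let $u'$ be another such point, with $F_{u,\Delta}\le F_{u',\Delta}$. At $h=p'-p$, the left side of (6.8) is at most $t+\Delta$. Hence $p'-p\in3\Delta E(u)^\circ$, where $E(u)^\circ$ is the polar ellipsoid. This set has volume $C\Delta^j/\operatorname{vol}E(u)$.

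Let $T$ be the set of prices of the points under consideration for which $\lambda\le\operatorname{vol}E(u)<2\lambda$. For any pair of these points, the two functions $F$ are comparable, so the conclusion just reached applies in one order or the other. Therefore

$$(\operatorname{vol}T)^2\le2\,(\operatorname{vol}T)\,C\Delta^j/\lambda.$$

It follows that $\int_T\operatorname{vol}E(u)\,dp\le C\Delta^j$. Only $O(\log(1/\Delta))$ dyadic values of $\lambda$ are needed. Integration over $\zeta$ and $t$ proves (6.6).

(d) *Choice of a scale.*

Consider the numbers $\Delta=\rho4^{-i}$, $i\ge0$, that are at least $\rho^{1+\varepsilon_1}$. There are more than $\varepsilon_1\log_4(1/\rho)$ of them, and at most $C\log(1/\rho)$. The intervals $[\Delta/2,2\Delta]$ abut.

Fix $u$. Over the union of these intervals, the volume of the unit ball of the norm at $u$ decreases by a factor of at most $C\rho^{-d-1}$. Over at least one interval it therefore decreases by a factor bounded in terms of $d$ and $\varepsilon$. Nested symmetric convex bodies with a bounded ratio of volumes have comparable norms. So there is a constant $A\ge1$ such that every $u$ satisfies, for one of these $\Delta$,

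$$\|\cdot\|_{u,2\Delta}\le A\,\|\cdot\|_{u,\Delta/2}. \tag{6.9}$$

Divide the elements $(p,w,y)$ of $S$ into groups, according to a value of $\Delta$ for which the base point $u=(p,w)$ satisfies (6.9). We treat one group at a time.

For a base point $u$ of the group, write $|\cdot|_u=\|\cdot\|_{u,2\Delta}$ and

$$\mathcal U(u)=\{u':|u'-u|_u\le\Delta/44\}.$$

If $u'\in\mathcal U(u)$, (6.4) gives $\|\cdot\|_{u',\Delta}\le11|\cdot|_u$. In particular $\|u-u'\|_{u',\Delta}\le\Delta/4$, so (6.4) also applies with the two points interchanged. With (6.9), this yields

$$(11A)^{-1}|\cdot|_u\le\|\cdot\|_{u',\Delta}\le11\,|\cdot|_u\qquad(u'\in\mathcal U(u)). \tag{6.10}$$

Thus, if two of the sets $\mathcal U(u)$ meet, their norms agree within the factor $121A$.

(e) *The cells.*

Put $\gamma=1/(16\sqrt d)$ and $\gamma'=\gamma/(1+121A)$. Dilations of $\mathcal U(u)$ are taken about $u$. Choose a maximal family of base points $u_a$ of the group such that the sets $\gamma'\mathcal U(u_a)$ are disjoint. It is finite, since the base points are bounded and each of these sets contains a Euclidean ball of radius $c\Delta$.

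By maximality and (6.10), the sets $\gamma\mathcal U(u_a)$ cover all base points of the group. Moreover, no point $u'$ lies in more than $C$ of the sets $\mathcal U(u_a)$. For in the norm $\|\cdot\|_{u',\Delta}$, the corresponding disjoint sets $\gamma'\mathcal U(u_a)$ each contain a ball of radius $c\Delta$, and all lie within $C\Delta$ of $u'$.

Assign each element of the group to one index $a$ such that its base point lies in $\gamma\mathcal U(u_a)$. This defines the parts $S_a$; empty parts are discarded. Put $W_a=W_{u_a,2\Delta}$ and fix $y_a\in K(u_a,2\Delta)$. By John's theorem, choose a quadratic form $q_a$ with

$$176\,W_a/\Delta\le\sqrt{q_a}\le176\sqrt d\,W_a/\Delta. \tag{6.11}$$

Since $\sqrt\Delta|h|\le W_a(h)\le C|h|$ and $\rho^{1+\varepsilon_1}\le\Delta\le\rho$, (2.4) holds for small $\rho$.

Let $z,z'\in S_a$ have base points $u,u'$. Then $|u'-u|_{u_a}\le\gamma\Delta/22$. By (6.3), $W_a(p'-p)\le\gamma\Delta/11$, and so $q_a(p'-p)\le1$. Since $y\in K(u,\Delta)$, (6.10) and (6.3) give

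$$|g(z,z')|\le\|u'-u\|_{u,\Delta}\le\Delta\le\rho,\qquad |(y-y_a)\cdot h|\le\|(h,y_a\cdot h)\|_{u,\Delta}\le11W_a(h).$$

The second inequality holds for $y'$ as well, whence $|(y-y')\cdot h|\le22W_a(h)\le\rho\sqrt{q_a(h)}$. So $S_a$ is a $(\rho,q_a)$-cell.

(f) *Proof of (2.5).*

Suppose $S_a$ is near $V$. Take $(p,w,y)\in S_a$ and $p^*\in V$ with $q_a(p^*-p)\le1$, and put $u^*=(p^*,\,w+y_a\cdot(p^*-p))$. By (6.3) and (6.11),

$$|u^*-u_a|_{u_a}\le\Delta/176+\gamma\Delta/44\le\Delta/88.$$

Hence $\mathcal U(u_a)$ contains every point $u^*+(h,t)$ with $h$ parallel to $V$, $q_a(h)\le1$ and $|t-y_a\cdot h|\le\Delta/176$. For small $\rho$ these points lie in $X$, because $\mathcal U(u_a)$ has Euclidean diameter $O(\sqrt\Delta)$. They fill a $(j+1)$-dimensional volume of at least $c\Delta\det(q_a|V)^{-1/2}$.

At each such point $u$, (6.3), (6.10) and (6.11) give $W_{u,\Delta}\ge c\Delta\sqrt{q_a}$. By John's theorem,

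$$\operatorname{vol}_j\pi K(u,\Delta)\ge c\Delta^j\det(q_a|V)^{1/2}.$$

So $\mathcal U(u_a)$ contributes at least $c\Delta^{1+2j}\det(q_a|V)^{1/2}$ to the integral in (6.6). Since these sets have bounded overlap, the cells of one group satisfy

$$\sum_{S_a\text{ near }V}\det(q_a|V)^{1/2}\le C\Delta^{-1-j}\log(1/\Delta).$$

Summing over the groups gives at most $C\rho^{-(1+j)(1+\varepsilon_1)}\log^2(1/\rho)$. Because $(1+j)\varepsilon_1<\varepsilon$, this is less than $\rho^{-1-j-\varepsilon}$ for small $\rho$. This completes the proof of Lemma 1. ∎

---

3. The variable $\zeta$ in (c), a price plus a slope, adapts Minty's parametrization of monotone sets [11]. The cells are related to the cap coverings of a single convex body introduced by Ewald, Larman and Rogers [5]. The selection in (e) is the usual covering argument for slowly varying norms [7, §1.4].
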